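# Optimal State Aggregation Bounds for the Feedback Capacity of Unifilar Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the Q-graph bound of Sabag, Permuter and Pfister approximates the feedback capacity of a connected unifilar channel. If the channel has $S\ge2$ states, some graph with at most $N$ nodes is within $O(N^{-1/(S-1)})$ of capacity, and for every $S$ there is a channel on which this order cannot be improved. In particular, finite graphs do not always attain the capacity. The graphs are obtained by aggregating a continuous set of bias vectors. For fixed $S$, the same method computes the capacity to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$.

## 1 Introduction

Many communication channels have memory, and finding their capacity is a basic problem of information theory. A standard model is the *unifilar* finite-state channel, whose next state is determined by the current state, input and output. With feedback, the sender always knows the state, while the receiver has only a belief about it.

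The simplest case is the memoryless channel, whose capacity is the value of a finite convex program. A finite description also exists when the receiver can track the state [5]. In general, the feedback capacity is the optimal average reward of a Markov decision process (MDP) whose continuous state is the receiver's belief [11, 16]. This MDP has been solved only for particular channels, such as the trapdoor channel [11]. Truncation to a finite horizon gives accuracy $\varepsilon$ at a cost exponential in $1/\varepsilon$, and for unrestricted finite-state channels the feedback capacity is not computable [6].

Sabag, Permuter and Pfister [14] proposed to summarize the output history by a finite automaton, called a *Q-graph*. Every such graph gives a single-letter upper bound on the capacity. They found the bound to be tight for all unifilar channels solved at that time, and suggested that a single-letter capacity formula of this kind might exist. For a given graph, the bound can be evaluated by convex optimization [12] or by duality [7, 13]. Good graphs have been sought by enumeration [12] and by reinforcement learning [2]. This leaves two questions. Does some finite graph always attain the capacity? If not, how many nodes are needed for accuracy $\varepsilon$?

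We answer both by adapting the scheme of Ortner and Ryabko [10] for undiscounted reinforcement learning in continuous state spaces. They place a grid on the state space and allow a slack equal to the aggregation error, so that the aggregated model is optimistic. A bound on the bias span and the Poisson equation then ensure that the errors add up and do not compound. Their Hölder assumption generally fails for belief MDPs, as noted in [17]. We therefore place the grid on the *bias vectors*, where rounding by $\varepsilon$ costs at most $\varepsilon$ per step.

For a channel with $S$ states this gives Q-graphs with $O(\varepsilon^{-(S-1)})$ nodes and error at most $\varepsilon$, as well as an approximation scheme for the capacity. We prove a matching lower bound for every $S\ge2$, which answers the first question in the negative. We also show that allowing random transitions in the graph halves the exponent. We know of no earlier polynomial upper or lower bounds on the size of Q-graphs for general connected unifilar channels.

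## 2 Preliminaries

A unifilar channel has finite sets $\mathcal S,\mathcal X,\mathcal Y$ of states, inputs and outputs, of sizes $S\ge2$, $X$ and $Y$. On input $x$ in state $s$, it emits $y\sim W_{s,x}$ and moves to state $f(s,x,y)$. All logarithms are natural, $\mathrm{Ent}$ denotes entropy, and inequalities between vectors are meant coordinatewise.

**Assumption 1.** The channel is connected: from any state, suitable inputs lead to any other state with positive probability.

Equivalently, the *diameter* $D$ is finite. As in [8], this is the maximum over pairs of states of the least expected time needed to steer from one to the other. Throughout, $H$ is any number with
$$H\ge D\log Y+\log S+1 .$$

A *policy* draws $x_t$ from a distribution that depends on $s_t$ and the past outputs $y^{t-1}$. By Theorem 1 of [11], the feedback capacity of a connected unifilar channel whose initial state is known to both parties is
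$$C=\sup_{\text{policies}}\ \liminf_{k\to\infty}\frac{I_k}{k},\qquad I_k:=\sum_{t=1}^k I(s_t,x_t;y_t\mid y^{t-1}).\tag{1}$$
Let $V_k(b)$ be the maximum of $I_k$ when $s_1$ has distribution $b$. The following bound on the bias of the belief MDP is proved in Section 5.1.

**Proposition 2.** *For all $k$ and $b$, we have $|V_k(b)-kC|\le H-1$.*

We will use a standard identity. Let $P_t$ be the conditional law of $y_t$ given $y^{t-1}$. If $R_t$ is a distribution on $\mathcal Y$ determined by $y^{t-1}$ and independent randomness, then
$$\mathbb E\,\mathrm{KL}(W_{s_t,x_t}\|R_t)=I(s_t,x_t;y_t\mid y^{t-1})+\mathbb E\,\mathrm{KL}(P_t\|R_t).\tag{2}$$

A *Q-graph* is a finite set $\mathcal Q$ with a map $g:\mathcal Q\times\mathcal Y\to\mathcal Q$. After output $y$, it moves from node $q$ to $q'=g(q,y)$. In a *randomized* graph, $q'$ is instead drawn from a distribution that depends on $(q,y)$.

Call a law $\mu$ of $(s,q,x)$ *stationary* if, with $y\sim W_{s,x}$ and $s'=f(s,x,y)$, the pair $(s',q')$ has the same law as $(s,q)$. The *Q-graph bound* is
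$$U(\mathcal Q):=\max_{\mu\text{ stationary}}I_\mu(s,x;y\mid q).$$
Remark 8 compares this with the original definition. The bound has a dual form in terms of distributions $R_q$ on $\mathcal Y$ and *bias vectors* $\lambda_q\in\mathbb R^{\mathcal S}$ that satisfy the *Poisson inequality*
$$\rho+\lambda_q(s)\ \ge\ \mathrm{KL}(W_{s,x}\|R_q)+\mathbb E[\lambda_{q'}(s')\mid s,q,x]\qquad\text{for all }s,q,x.\tag{3}$$
The next statement is essentially known [13, 14]. We include a proof that also covers randomized graphs.

**Proposition 3.** *If (3) has a solution, then $U(\mathcal Q)\le\rho$. For every $\rho>U(\mathcal Q)$, it has a solution with all $R_q$ strictly positive. Moreover, $C\le U(\mathcal Q)$.*

*Proof.* We have $I_\mu(s,x;y\mid q)=\inf_R\mathbb E_\mu\mathrm{KL}(W_{s,x}\|R_q)$, and the infimum may be restricted to positive $R_q$. Averaging (3) over a stationary $\mu$ cancels the bias terms, which gives the first claim.

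The stationary laws form a polytope, and $\mathbb E_\mu\mathrm{KL}(W_{s,x}\|R_q)$ is linear in $\mu$ and convex in $R$. Let $\rho>U(\mathcal Q)$. By the minimax theorem [15], there are positive $R_q$ with $\max_\mu\mathbb E_\mu\mathrm{KL}(W_{s,x}\|R_q)\le\rho$. This maximum is a linear program whose dual constraints are (3), which gives the second claim.

Finally, summing (3) along the trajectory of any policy and using (2) yields $I_k\le k\rho+O(1)$. Hence $C\le\rho$ for all $\rho>U(\mathcal Q)$. ∎

## 3 Algorithm

The algorithm uses bias vectors as the nodes of the graph. Say that $\lambda\in\mathbb R^{\mathcal S}$ is *$\rho$-supported* by a set $\Gamma\subset\mathbb R^{\mathcal S}$ if there are a distribution $R$ on $\mathcal Y$ and vectors $\lambda_y\in\Gamma$ with
$$\max_{s,x}\Big\{\mathrm{KL}(W_{s,x}\|R)+\sum_yW_{s,x}(y)\,\lambda_y(f(s,x,y))-\lambda(s)\Big\}\le\rho.\tag{4}$$
A finite nonempty set that $\rho$-supports each of its elements is a Q-graph satisfying (3), with $g(\lambda,y)=\lambda_y$. If its elements are supported only by its convex hull, it is a randomized graph satisfying (3), with the convex weights as transition probabilities.

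For $\varepsilon\in(0,1]$, put $\eta:=\varepsilon/3$ and $n:=\lceil12H/\varepsilon\rceil$. The grid is
$$\Gamma_0:=\{-\log w_1,\dots,-\log w_n\}^{\mathcal S},\qquad w_j:=e^{-H}\big((1+\eta)^j-1\big).\tag{5}$$
All its coordinates are $O(H+\log\frac1\varepsilon)$ in absolute value. The grid becomes coarser at large values, which saves a logarithmic factor in its size.

> **Algorithm 1: Bias aggregation**
>
> **Input:** channel $(W,f)$, span bound $H$, accuracy $\varepsilon\in(0,1]$.
>
> **For** $\rho=0,\varepsilon,2\varepsilon,\dots$:
>
> 1. Set $\Gamma:=\Gamma_0$.
> 2. For each $\lambda\in\Gamma$, find $R$ and $\lambda_y\in\operatorname{conv}\Gamma$ that minimize the left side of (4) to within $\varepsilon$. Delete $\lambda$ if the value found exceeds $\rho+\varepsilon$.
> 3. Repeat step 2 until a full pass deletes nothing.
> 4. If $\Gamma\neq\emptyset$, return $\rho$.

As in REGAL [3] and UCCRL [10], the search is restricted by a bound on the bias. Sets that support their own elements are an average-reward version of the self-generating sets of Abreu, Pearce and Stacchetti [1]. Discretizations of such sets have been used for discounted games with vector losses [9].

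## 4 Approximation Bounds

Our first result bounds both the size of the graph and the cost of computing the capacity.

**Theorem 4.** *Let the channel satisfy Assumption 1 and let $\varepsilon\in(0,1]$. There is a strongly connected Q-graph with*
$$|\mathcal Q|\le\lceil12H/\varepsilon\rceil^{S-1}\qquad\text{and}\qquad C\le U(\mathcal Q)\le C+\varepsilon .$$
*Algorithm 1 returns a number within $2\varepsilon$ of $C$ after $(H/\varepsilon)^{O(S)}\operatorname{poly}(X,Y)$ arithmetic operations and evaluations of logarithms.*

Thus $n$ grid points per axis give an aggregation error of order $H/n$. The proof is in Section 5.

**Remark 5 (unknown channel law).** Suppose that the graph is built for an estimate $W$, and that the true law $W'$ has the same $f$ and satisfies $\|W'_{s,x}-W_{s,x}\|_1\le\varepsilon\le\frac12$ for all $s,x$. Mix each $R_q$ with weight $\varepsilon$ of the uniform distribution, which costs at most $2\varepsilon$ in (3). Now $-\log R_q$ and $\lambda_q$ are $O(H+\log\frac1\varepsilon)$, and the entropies of $W_{s,x}$ and $W'_{s,x}$ differ by at most $\varepsilon\log(Y/\varepsilon)$. So (3) holds for $W'$ once $\rho$ is increased by $O(\varepsilon(H+\log\frac1\varepsilon))$. Confidence intervals for the channel law therefore give an upper confidence bound on its capacity.

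The exponent in Theorem 4 cannot be improved, however the graph is chosen.

**Theorem 6.** *For every $S\ge2$ there are a connected unifilar channel with $S$ states and a constant $c>0$ such that every Q-graph with $N$ nodes satisfies*
$$U(\mathcal Q)\ge C+c\,N^{-1/(S-1)}.$$
*In particular, no finite Q-graph attains the feedback capacity of this channel.*

*Proof.* We construct a channel on which the bias vectors of any good graph must track a point that is asymptotically uniform in a cube of dimension $S-1$.

**The channel.** Let $\mathcal S=\{1,\dots,S\}$ and
$$\Xi:=\{0,1\}^{S-1}\times\{0\},\qquad J:=|\Xi|,\qquad\alpha:=\frac1{2S(S+1)}.$$
For a map $\sigma:\Xi\to\mathcal S$, define
$$\bar\sigma(i):=\frac1J\,|\{\xi:\sigma(\xi)=i\}|,\qquad e(\sigma):=\frac1J\sum_{\xi}\xi(\sigma(\xi))\in[0,1],$$
where $\xi(s)$ is the $s$-th coordinate of $\xi$.

An input is a pair $x=(\sigma,z)$ with $z\in\{1,\dots,3S\}$. In state $s$, the output $y=(\xi,i,z')$ has three independent components:

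- $\xi$ is uniform on $\Xi$.
- $i\in\mathcal S$ has probability $B_\sigma(s,i):=\big(1+2\cdot\mathbf 1\{i=s\}-\bar\sigma(i)\big)/(S+1)$.
- $z'$ is uniform on $\{1,\dots,3S\}$ with probability $p_{s,\sigma}$, and equals $z$ otherwise.

The next state is $\sigma(\xi)$, so the channel is unifilar, and constant maps $\sigma$ show that $D=1$. We choose $p_{s,\sigma}\in(0,1)$ so that
$$\mathrm{Ent}(W_{s,x})=\log(JS)+1-\alpha e(\sigma).\tag{6}$$
This is possible by continuity, because the required entropy of $z'$ lies in $[1-\alpha,1+\log S]\subset(0,\log 3S)$.

**An upper bound on the capacity.** Let $\Theta:=[0,1]^{S-1}\times\{0\}$. For $\theta\in\Theta$ put
$$M(\theta):=\sum_ie^{\theta(i)/(2S)},\qquad r_\theta(i):=\frac{e^{\theta(i)/(2S)}}{M(\theta)},\qquad R^\theta(\xi,i,z'):=\frac{r_\theta(i)}{3SJ},$$
and let $G(\theta):=\log3-1+\log M(\theta)-\alpha\sum_i\theta(i)$. Writing $\theta':=(\theta+\xi)/2$, we obtain from (6)
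$$\begin{aligned}\mathrm{KL}(W_{s,x}\|R^\theta)&=G(\theta)-2\alpha\theta(s)+\alpha\big(\bar\sigma\cdot\theta+e(\sigma)\big)\\&=G(\theta)+2\alpha\big(\mathbb E[\theta'(s')\mid s,x]-\theta(s)\big).\end{aligned}$$

Set $\theta_1:=0$ and $\theta_{t+1}:=(\theta_t+\xi_t)/2$. Under every policy the $\xi_t$ are independent and uniform, so $\theta_t$ converges in law to the uniform distribution on $\Theta$. Let $\bar G$ be the mean of $G$ under this distribution. The last term above telescopes, so for every policy and initial law,
$$\frac1k\sum_{t=1}^k\mathbb E\,\mathrm{KL}(W_{s_t,x_t}\|R^{\theta_t})\longrightarrow\bar G.\tag{7}$$
By (1) and (2), $C\le\bar G$.

**A policy that uses every input.** The vector $v_\theta:=(S+1)r_\theta-\mathbf 1$ sums to one. Its entries are at least $(1+\frac1S)e^{-1/(2S)}-1\ge\frac1{4S}$. By contraction, the equation
$$b_\theta=\frac12v_\theta+\frac1{2J}\sum_\xi b_{(\theta+\xi)/2}$$
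has a unique bounded solution, and each $b_\theta$ is a probability vector with entries at least $\frac1{4S}$.

Define a joint law $\pi_\theta$ of $(s,\sigma,z)$ as follows. Draw the values $\sigma(\xi)\sim b_{(\theta+\xi)/2}$ independently. Then draw $s$ from $\frac12(\bar\sigma+v_\theta)$, and draw $z$ uniformly and independently. The marginal of $s$ is $b_\theta$, and every pair $(s,x)$ has probability at least some $p_0>0$ that depends only on $S$.

Given $\sigma$, the output component $i$ has law
$$\sum_s\tfrac12\big(\bar\sigma(s)+v_\theta(s)\big)B_\sigma(s,i)=\frac{1+v_\theta(i)}{S+1}=r_\theta(i).$$
The components $\xi$ and $z'$ are uniform, independent of each other and of $(s,\sigma,i)$. Hence $y$ has law $R^\theta$ and is independent of $\sigma$. Given $y$, the next state $\sigma(\xi)$ therefore has law $b_{\theta'}$.

From now on, let $s_1\sim b_{\theta_1}$ and $x_t\sim\pi_{\theta_t}(\cdot\mid s_t)$. By induction, given $y^{t-1}$, the pair $(s_t,x_t)$ has law $\pi_{\theta_t}$, and $P_t=R^{\theta_t}$. By (2) and (7), $I_k/k\to\bar G$. Proposition 2 then gives $C=\bar G$.

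**A good graph has small slack.** Fix a Q-graph with $N$ nodes and a number $\rho>U(\mathcal Q)$. Take a solution of (3) with positive $R_q$. Let $\Delta_q\ge0$ be the largest difference between the two sides of (3) at node $q$, over all $(s,x)$.

Run the graph on the outputs of our policy. The node $q_t$ is a function of $y^{t-1}$, so the expected slack at time $t$ is at least $p_0\,\mathbb E\Delta_{q_t}$. By (2) and telescoping, the expected slacks of the first $k$ steps sum to at most $k\rho-I_k$ plus a term bounded in $k$. Thus
$$\limsup_{k\to\infty}\frac1k\sum_{t=1}^k\mathbb E\Delta_{q_t}\le\frac{\rho-C}{p_0}.\tag{8}$$

**Small slack determines the next bias vector.** In the rest of the proof, the constants in $O(\cdot)$ depend only on $S$. Fix $q$ and put $\ell(y,s'):=-\log R_q(y)+\lambda_{g(q,y)}(s')$. By (3) and (6), for all $s,\sigma,z$,
$$\mathbb E[\ell(y,\sigma(\xi))\mid s,\sigma,z]=\rho+\log(JS)+1+\lambda_q(s)-\alpha e(\sigma)+O(\Delta_q).$$
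The main term does not depend on $z$. Since $p_{s,\sigma}<1$, the stochastic matrix taking $z$ to $z'$ is invertible, so the same estimate holds with $z'$ fixed. Fix $z'$ and define
$$L_\sigma(i):=\frac1J\sum_\xi\ell\big((\xi,i,z'),\sigma(\xi)\big).$$
Then
$$(B_\sigma L_\sigma)(s)=\rho+\log(JS)+1+\lambda_q(s)-\alpha e(\sigma)+O(\Delta_q).$$
The stochastic matrix $B_\sigma$ is invertible, as its eigenvalues are $1$ and $2/(S+1)$. It also satisfies
$$\tfrac{S+1}2(B_\sigma\lambda_q)(s)=\lambda_q(s)+\tfrac12\sum_i\lambda_q(i)-\tfrac12\,\bar\sigma\cdot\lambda_q .$$
Solving for $L_\sigma$ gives
$$L_\sigma(i)=c_q(i)+\tfrac12\,\bar\sigma\cdot\lambda_q-\alpha e(\sigma)+O(\Delta_q),$$
where $c_q(i)$ does not depend on $\sigma$.

Now take two maps $\sigma$ that differ only at one $\xi$, where their values are $s$ and $S$. Subtract the two estimates and multiply by $J$. The terms $\log R_q(y)$ cancel, and with $q'=g(q,(\xi,i,z'))$ we get
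$$\lambda_{q'}(s)-\lambda_{q'}(S)=\tfrac12\big(\lambda_q(s)-\lambda_q(S)\big)-\alpha\xi(s)+O(\Delta_q).$$
Define $\vartheta_q(s):=(\lambda_q(S)-\lambda_q(s))/(2\alpha)$. Then for every node $q$ and every output $y=(\xi,i,z')$,
$$\big\|\vartheta_{g(q,y)}-\tfrac12(\vartheta_q+\xi)\big\|_\infty=O(\Delta_q).\tag{9}$$

**Counting nodes.** Let $d_t:=\|\vartheta_{q_t}-\theta_t\|_\infty$. By (9), $d_{t+1}\le\frac12d_t+O(\Delta_{q_t})$. Together with (8), this gives
$$\limsup_{k\to\infty}\frac1k\sum_{t=1}^k\mathbb Ed_t=O(\rho-C).$$
On the other hand, $N$ balls of radius $\frac12(2N)^{-1/(S-1)}$ in the maximum norm cover at most half of $\Theta$. Hence, for any $N$ points $\vartheta_q$,
$$\lim_{t\to\infty}\mathbb E\min_q\|\vartheta_q-\theta_t\|_\infty\ge\tfrac18N^{-1/(S-1)}.\tag{10}$$
Comparing the last two displays and letting $\rho\downarrow U(\mathcal Q)$ proves the theorem. ∎

Estimate (9) uses that the next node is a function of the output. With random transitions, rounding errors can cancel on average.

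**Theorem 7.** *Under Assumption 1, for every $\varepsilon\in(0,1]$ there is a randomized graph with $U(\mathcal Q)\le C+3\varepsilon$ and*
$$|\mathcal Q|\le c_S\Big(\frac{H+\log(1/\varepsilon)}{\varepsilon}\Big)^{(S-1)/2}.$$
*On the channel of Theorem 6, every randomized graph with $N$ nodes has $U(\mathcal Q)\ge C+c'_SN^{-2/(S-1)}$. The constants $c_S,c'_S>0$ depend only on $S$.*

*Proof.* Section 5.4 gives a nonempty set $\Gamma^*\subset\Gamma_0$ that $(C+\varepsilon)$-supports its own elements. The left side of (4) is jointly convex in $(R,(\lambda_y),\lambda)$, so $K:=\operatorname{conv}\Gamma^*$ has the same property.

By [4], a compact convex subset of a ball of radius $r\ge\varepsilon$ in $\mathbb R^S$ is within Hausdorff distance $\varepsilon$ of a polytope with $O_S((r/\varepsilon)^{(S-1)/2})$ vertices. Apply this to $K$. Each vertex is within $\varepsilon$ of a point of $K$, and the supporting vectors of that point are within $\varepsilon$ of the polytope. So the polytope $(C+3\varepsilon)$-supports its vertices, and Proposition 3 gives the upper bound.

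For the lower bound, take $\rho>U(\mathcal Q)$ and a solution of (3). Summing (3) along the policy from the proof of Theorem 6 and using (2) gives
$$\limsup_{k\to\infty}\frac1k\sum_{t=1}^k\mathbb E\,\mathrm{KL}(R^{\theta_t}\|R_{q_t})\le\rho-C.$$
Let $\vartheta_q\in\Theta$ now minimize $\|R^{\vartheta}-R_q\|_1$. Since $\theta(i)=2S\log(r_\theta(i)/r_\theta(S))$ and $r_\theta\ge1/(S+1)$, all $\theta\in\Theta$ satisfy
$$\|R^\theta-R_q\|_1\ge\tfrac12\|R^\theta-R^{\vartheta_q}\|_1=\Omega_S(\|\theta-\vartheta_q\|_\infty).$$
Pinsker's inequality, Jensen's inequality and (10) complete the proof. ∎

**Remark 8 (comparison with the original definition).** In [14], the graph is strongly connected and the supremum runs only over input laws that induce a unique stationary distribution. That quantity is at most $U(\mathcal Q)$, so the upper estimate in Theorem 4 carries over. On the channel of Theorem 6 the two quantities agree. Indeed, every pair $(y,s')$ can occur from every state, so positive input laws make the chain on $\mathcal S\times\mathcal Q$ irreducible. Mixing with the stationary law of such a chain shows that the positive stationary laws are dense among all stationary laws.

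## 5 Proof of Theorem 4

We first bound the bias and describe the bias vectors that are achievable over $k$ steps. We then show that these can be rounded to the grid, and extract a finite graph.

### 5.1 Bounding the Bias

Let an *encoder* be any rule that draws $x_t$ depending on $(s_1,x^{t-1},y^{t-1})$. Replace it by the policy that draws $x_t$ from its conditional law given $(s_t,y^{t-1})$. By induction on $t$, this preserves the law of each $(s_t,x_t,y^t)$. Hence $V_k(b)$ is also the maximum over encoders of
$$I_k=\mathrm{Ent}(y^k)-\sum_{t=1}^k\mathbb E\,\mathrm{Ent}(W_{s_t,x_t}).$$
Conditioning on $s_1$ lowers $\mathrm{Ent}(y^k)$ by an amount between $0$ and $\log S$. Therefore
$$\sum_sb(s)V_k(\delta_s)\le V_k(b)\le\sum_sb(s)V_k(\delta_s)+\log S,$$
where $\delta_s$ is the point mass at $s$.

From a known state $s$, steer to $s'$ with a deterministic rule that takes at most $D$ steps in expectation. During this phase the states are functions of the outputs, so the arrival time $\tau$ is a stopping time of the outputs. Then start an optimal $k$-step policy for $\delta_{s'}$. At most $\tau$ of its steps are cut off, and each contributes at most $\log Y$. Thus $V_k(\delta_s)\ge V_k(\delta_{s'})-D\log Y$, and
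$$\sup_bV_k(b)-\inf_bV_k(b)\le D\log Y+\log S\le H-1.$$

Finally, split time into blocks of length $k$. Given the earlier outputs, a block contributes at most $V_k(b)$ to the sum in (1), where $b$ is the posterior of its first state. A suitable policy attains this value in every block. So $\inf_bV_k(b)\le kC\le\sup_bV_k(b)$, and Proposition 2 follows.

### 5.2 Achievable Bias Vectors

For a strictly positive distribution $R$ on $\mathcal Y^k$ and a law $P$ of $(s_1,x^k,y^k)$ generated by an encoder, put
$$\Phi(P,R):=\mathbb E_P\Big[\sum_{t=1}^k\log W_{s_t,x_t}(y_t)-\log R(y^k)\Big].$$
The infimum of $\Phi(P,R)$ over $R$ is the value of $I_k$ under $P$. Let $u^R(s)$ be the maximum of $\Phi(P,R)$ over encoders started in $s$, and define
$$\mathcal U_k:=\{\lambda\in\mathbb R^{\mathcal S}:\ \lambda\ge u^R-kC\mathbf 1\text{ for some }R\},\qquad\mathcal U_0:=\{\lambda:\lambda\ge0\}.$$
These sets are closed under increasing any coordinate.

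**Lemma 9.** *For all $k\ge0$:*

1. *Every element of $\mathcal U_{k+1}$ is $C$-supported by $\mathcal U_k$.*
2. *Every $\lambda\in\mathcal U_k$ satisfies $\lambda\ge-H\mathbf 1$, and $H\mathbf 1\in\mathcal U_k$.*
3. *If $\lambda,\lambda'\in\mathcal U_k$ and $p\in[0,1]$, then $-\log\big(pe^{-\lambda}+(1-p)e^{-\lambda'}\big)\in\mathcal U_k$, with the operations taken coordinatewise.*

*Proof.* (1) Split a distribution $R$ on $\mathcal Y^{k+1}$ into its first marginal $R_1$ and the conditional laws $R(\cdot\mid y)$ of the remaining outputs. Dynamic programming gives
$$u^R(s)=\max_x\Big\{\mathrm{KL}(W_{s,x}\|R_1)+\sum_yW_{s,x}(y)\,u^{R(\cdot\mid y)}(f(s,x,y))\Big\}.$$
So (4) holds with $R_1$ and $\lambda_y:=u^{R(\cdot\mid y)}-kC\mathbf 1$.

(2) By Proposition 2, $u^R(s)\ge V_k(\delta_s)\ge kC-H$. The laws $P$ arising from all encoders and initial distributions form a polytope, and $\Phi$ is linear in $P$ and convex in $R$. The minimax theorem and Proposition 2 yield
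$$\inf_R\max_su^R(s)=\max_P\inf_R\Phi(P,R)=\sup_bV_k(b)<kC+H .$$

(3) Let $R,R'$ witness that $\lambda,\lambda'\in\mathcal U_k$. The function $(a,a')\mapsto\log(pe^a+(1-p)e^{a'})$ is convex and increasing. By Jensen's inequality, every $P$ started in $s$ satisfies
$$\begin{aligned}-\Phi\big(P,pR+(1-p)R'\big)&\ge\log\big(pe^{-\Phi(P,R)}+(1-p)e^{-\Phi(P,R')}\big)\\&\ge-kC+\log\big(pe^{-\lambda(s)}+(1-p)e^{-\lambda'(s)}\big).\end{aligned}$$
Thus $pR+(1-p)R'$ is the required witness. ∎

### 5.3 The Aggregation Error

**Lemma 10.** *For every $\lambda\in\mathcal U_k$ there is $\tilde\lambda\in\mathcal U_k\cap\Gamma_0$ with $\tilde\lambda\le\lambda+\varepsilon\mathbf 1$.*

*Proof.* Since $\log(1+\eta)\ge\varepsilon/4$ and $H\ge1$, we have $w_n\ge e^{-H}(e^{3H}-1)\ge e^H$. For each $s$ put
$$a(s):=\frac{1-\eta}{1+\eta}\,e^{-\lambda(s)}.$$
By Lemma 9(2), $0<a(s)\le e^H$. So there is $j\in\{1,\dots,n\}$ with $w_{j-1}<a(s)\le w_j$, where $w_0=0$. Set $\tilde\lambda(s):=-\log w_j$. Then
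$$\tilde\lambda(s)\le\lambda(s)+\log\frac{1+\eta}{1-\eta}\le\lambda(s)+\varepsilon .$$
By (5), we also have
$$e^{-\tilde\lambda(s)}=(1+\eta)w_{j-1}+\eta e^{-H}\le(1-\eta)e^{-\lambda(s)}+\eta e^{-H}.$$
Lemma 9(3) with $\lambda'=H\mathbf 1$ now shows that $\tilde\lambda\in\mathcal U_k$. ∎

### 5.4 Extracting the Graph

Let $\Gamma_{k+1}$ be the set of points of $\Gamma_0$ that are $(C+\varepsilon)$-supported by $\Gamma_k$. Support is monotone in the supporting set, so $\Gamma_0\supseteq\Gamma_1\supseteq\cdots$.

We claim that $\mathcal U_k\cap\Gamma_0\subseteq\Gamma_k$ for all $k$. This is clear for $k=0$. If $\lambda\in\mathcal U_{k+1}\cap\Gamma_0$, then by Lemma 9(1) it is $C$-supported by vectors $\lambda_y\in\mathcal U_k$. Rounding them with Lemma 10 increases the left side of (4) by at most $\varepsilon$. By induction the rounded vectors lie in $\Gamma_k$, so $\lambda\in\Gamma_{k+1}$.

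By Lemma 10, each $\mathcal U_k\cap\Gamma_0$ is nonempty. The decreasing sequence of finite sets $\Gamma_k$ therefore stabilizes at a nonempty set $\Gamma^*$, which $(C+\varepsilon)$-supports its own elements.

Let $\mathcal Q$ consist of the coordinatewise minimal elements of $\Gamma^*$. Replacing each $\lambda_y$ by a minimal element below it preserves (4). Hence $\mathcal Q$ is a Q-graph satisfying (3) with $\rho=C+\varepsilon$. Two distinct minimal elements cannot agree in their first $S-1$ coordinates, so $|\mathcal Q|\le n^{S-1}$. Restricting to a closed strongly connected component preserves (3), and Proposition 3 gives the first part of the theorem.

### 5.5 Correctness and Running Time

Suppose that Algorithm 1 returns $\rho$. The surviving set is then a randomized graph satisfying (3) at rate $\rho+\varepsilon$, so $C\le\rho+\varepsilon$ by Proposition 3. Conversely, let $\rho\ge C+\varepsilon$. As long as $\Gamma\supseteq\Gamma^*$, the minimum in step 2 is at most $\rho$ for every element of $\Gamma^*$, so none of them is ever deleted. The returned value therefore lies in $[C-\varepsilon,C+2\varepsilon]$.

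Since $C\le\log Y\le H$, the algorithm tries $O(H/\varepsilon)$ rates. For each rate it makes at most $n^S+1$ passes of at most $n^S$ tests. A test minimizes a convex function of $R$ and of the convex weights that define the $\lambda_y$.

Requiring $R(y)\ge\varepsilon/(4Y)$ raises this minimum by at most $-\log(1-\varepsilon/4)\le\varepsilon/3$. On the restricted domain, the dimension, the diameter and the Lipschitz constant of the objective are polynomial in $n^S$, $Y$, $H$ and $1/\varepsilon$. The projected subgradient method thus reaches accuracy $\varepsilon/2$ in polynomially many steps, each of which evaluates $SX$ terms. The total cost is $(H/\varepsilon)^{O(S)}\operatorname{poly}(X,Y)$. ∎

## 6 Outlook

Theorem 6 excludes a general capacity formula based on a finite Q-graph, but not single-letter formulas of other kinds. Its channels have alphabets that grow with $S$, and we do not know the optimal exponent for binary inputs and outputs. We also do not know whether the running time in Theorem 4 has to be exponential in $S$.

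For channels that are not unifilar, the sender too has only a belief about the state, and the bias vectors become functions on a simplex. It would be interesting to know when these functions admit an aggregation of polynomial size.
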